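# The Exact Price of Greedy Control Scheduling Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy control scheduling repeatedly adds the feasible actuator–time pair that most lowers the linear-quadratic-Gaussian (LQG) cost. This work determines how much of the achievable cost reduction it can lose. Suppose that the constraints are an intersection of $P$ matroids, that the weighted $\ell_2$ gain of the plant is at most $\sqrt{\kappa-1}$, and that the schedule has at most $T$ actions. We prove that the worst-case ratio between the optimal and the greedy cost reductions is
$$(1+o(1))\Big(\sqrt{\kappa P}+\frac{\sqrt\kappa-1}{\pi}\,\ln\ln T\Big)^2$$
as $T\to\infty$, uniformly in $\kappa$ and $P$. For a fixed state dimension $n$, the ratio is bounded over all horizons, but the bound must grow at least as $n^2$. A gain bound therefore yields a guarantee free of the horizon or free of the dimension, but not one free of both. The same instances disprove the LQG certificate of Chamon, Amice, and Ribeiro, which our upper bounds replace. They also give the exact asymptotic worst case of matroid-constrained forward regression on well-conditioned data.

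## I. INTRODUCTION

A controller that cannot use every actuator at every instant needs a schedule. Limits on total use, on use per instant, and on duty cycles can be expressed as intersections of matroids. Greedy search is a simple way to build a schedule that respects them. For a monotone objective with diminishing returns, it obtains a fraction $1/(1+P)$ of the optimum under $P$ matroids [2].

The LQG cost does not have diminishing returns. Chamon, Amice, and Ribeiro [1] extended the guarantee to $\alpha/(\alpha+P)$ for $\alpha$-supermodular costs, whose marginal gains grow by at most a factor $1/\alpha$ as the schedule grows. They also proposed a computable lower bound on $\alpha$ for the LQG cost. This bound approaches one when control is expensive, and it has no explicit dependence on the horizon or the dimension. Nishida and Okano [3] gave a different certificate under a cardinality constraint.

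A weaker property, a positive submodularity ratio, holds for all well-conditioned least-squares objectives [4], [5]. Under one matroid, it gives rank-independent guarantees for randomized algorithms [6], [7]. For ordinary greedy search, it gives a guarantee of order $T^{-1/2}$ [8]. Feldman and Ward [9] recently showed that no constant guarantee follows from it, and Zhang et al. [10] showed that $T^{-1/2}$ is tight. Their examples are set functions designed for that purpose, and they do not determine what happens for a quadratic cost.

In this paper, we ask whether a long horizon can by itself defeat greedy scheduling on a plant of small gain, and at what rate. We first write the LQG cost as a well-conditioned least-squares problem (Section II). We then prove a guarantee of order $(\ln\ln T)^{-2}$ and construct instances that attain it (Section III). One logarithm arises because only $O(\ln T)$ of the greedy iterates matter. The other comes from a maximal inequality for those iterates. Finally, we realize the instances as control systems, examine the role of the state dimension, and show that the LQG certificate of [1] is false (Section IV). Section V gives two small illustrations.

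**Remark 1.** The abstract $\alpha/(\alpha+P)$ theorem of [1] is not affected. What fails is the bound on $\alpha$ for the LQG cost and the guarantee deduced from it, namely Proposition 7 and Corollary 2 in the arXiv version. Our lower bounds concern greedy search and are not computational hardness results.

## II. PROBLEM FORMULATION

Let $\mathcal V_0,\dots,\mathcal V_{N-1}$ be disjoint finite sets of actions, one for each instant, and let $E$ be their union. Under a schedule $S\subseteq E$, the state $x_k\in\mathbb R^n$ obeys
$$x_{k+1}=A_kx_k+\sum_{e\in S\cap\mathcal V_k}b_eu_e+w_k .$$
The initial state is Gaussian with covariance $\Sigma_0$. The disturbances $w_k$ are zero-mean Gaussian with covariances $W_k$, independent of each other and of $x_0$. We absorb the input weights into the vectors $b_e$, so the optimal cost over causal state-feedback policies is
$$V^\star(S)=\min\ \mathbb E\Big[\sum_{k=0}^Nx_k^\top Q_kx_k+\sum_{e\in S}u_e^2\Big].$$
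Our upper bounds hold for all $Q_k,W_k,\Sigma_0\succeq0$. Our lower bounds use *regular* instances, in which these matrices are positive definite and every $A_k$ is invertible. Regular instances satisfy all the hypotheses of [1].

The scheduling problem is to maximize the cost reduction
$$F(S)=V^\star(\emptyset)-V^\star(S)$$
over the sets that are independent in each of $P$ matroids on $E$. The objective in [1] is $J=-F$. We write $S^\star$ for an optimal schedule.

Greedy search starts from $S_0=\emptyset$. At step $t$, an action $e\notin S_{t-1}$ is a *candidate* if $S_{t-1}+e$ is feasible. The algorithm adds a candidate that maximizes $F(S_{t-1}+e)$, breaking ties arbitrarily. It returns $S_g=S_T$ when no candidate remains. If the only constraint is one action per instant, then $T\le N$.

Define $G\in\mathbb R^{E\times E}$ by $u^\top Gu=\sum_kx_k^\top Q_kx_k$, where $x$ is the noiseless response to $u$ from $x_0=0$. Thus $\|G\|$ is the squared weighted $\ell_2$ gain of the plant. We assume throughout that
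$$I\preceq H:=I+G\preceq\kappa I,\qquad\kappa>1. \tag{1}$$
For a stable time-invariant plant, one plus the squared weighted $\mathcal H_\infty$ norm is a valid $\kappa$ for every horizon. Expensive control corresponds to $\kappa$ near one.

**Proposition 1.** *There are finitely many sets $E_j\subseteq E$ and vectors $c_j\in\mathbb R^E$ such that*
$$F(S)=\sum_j\ \max_{\operatorname{supp}v\subseteq S\cap E_j}\big(2c_j^\top v-v^\top Hv\big). \tag{2}$$
*Moreover, $F(S)$ depends continuously on the system data.*

*Proof.* See the appendix. ∎

Let $R(T,n,\kappa,P)$ be the supremum of $F(S^\star)/F(S_g)$ over instances with at most $n$ states that satisfy (1), and over greedy runs of at most $T$ steps with $F(S_g)>0$. Either $T$ or $n$ may be infinite. We determine the asymptotics of $R$ in Theorem 3 and its behavior at fixed $n$ in Theorem 4.

## III. HOW MUCH CAN GREEDY SEARCH LOSE?

We first set the dynamics aside. Suppose that each $e\in E$ owns a group of coordinates, and write $y_e$ or $y_S$ for the part of a vector $y$ owned by $e$ or by the members of $S$. Consider
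$$F(S)=\max\{2c^\top v-v^\top Mv:\ v_e=0\text{ for }e\notin S\},\qquad I\preceq M\preceq\kappa I. \tag{3}$$
The objective (2) has this form: let $M$ be the direct sum of the principal submatrices $H_{E_j}$, and stack the vectors $(c_j)_{E_j}$. After scaling, so does the $R^2$ of a regression whose predictor covariance has condition number at most $\kappa$.

### A. Nested least-squares solutions

Let $v(S)$ be the maximizer in (3), and put $\gamma(S)=c-Mv(S)$ and $\|v\|_M^2=v^\top Mv$.

**Lemma 1.**

1. *$F(S)=\|v(S)\|_M^2$. Along an increasing chain of sets, the increments of $v(\cdot)$ are mutually $M$-orthogonal.*
2. *$F(S)\le\|c_S\|^2\le\kappa F(S)$.*
3. *$\|\gamma_e(S)\|^2\le\kappa\,[F(S+e)-F(S)]$ for $e\notin S$.*

*Proof.* The optimality condition is $\gamma_S(S)=0$, which gives $F(S)=\|v(S)\|_M^2$. For $S\subseteq S'$, it also shows that $M(v(S')-v(S))$ vanishes on $S$. This proves 1. Statement 2 follows from $F(S)=c_S^\top M_S^{-1}c_S$. For 3, add $\gamma_e(S)/\kappa$ to $v(S)$ in the coordinates of $e$. The objective increases by at least $\|\gamma_e(S)\|^2/\kappa$. ∎

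We will need to compare different actions with different members of a chain. The tool is the Rademacher–Menshov inequality, which we prove through the known square-root factorization of the summation matrix [11], [12]. Let
$$a_j=4^{-j}\binom{2j}{j},\qquad\Lambda_L=\sum_{j=0}^{L-1}a_j^2 .$$
Since $a_j^2\le1/(\pi j)$ for $j\ge1$, we have $\Lambda_L\le1+(1+\ln L)/\pi$ for $L\ge1$.

**Lemma 2.** *Let $0=v_0,v_1,\dots,v_L$ have mutually $M$-orthogonal increments, and let $Z=M-\sqrt\kappa\,I$. Then*
$$\sum_{e\in E}\max_\ell\|(Zv_\ell)_e\|^2\le(\sqrt\kappa-1)^2\Lambda_L^2\,\|v_L\|_M^2 .$$

*Proof.* The convex function $(\lambda-\sqrt\kappa)^2/\lambda$ equals $(\sqrt\kappa-1)^2$ at both ends of $[1,\kappa]$. Hence $\|Zy\|\le(\sqrt\kappa-1)\|y\|_M$ for every $y$.

Put $y_i=\sum_{j=1}^ia_{i-j}(v_j-v_{j-1})$. The generating function of $(a_j)$ is $(1-z)^{-1/2}$, so $v_\ell=\sum_{i=1}^\ell a_{\ell-i}y_i$. By Cauchy–Schwarz,
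$$\max_\ell\|(Zv_\ell)_e\|^2\le\Lambda_L\sum_{i=1}^L\|(Zy_i)_e\|^2 .$$
Sum over $e$, and note that orthogonality gives $\sum_i\|y_i\|_M^2\le\Lambda_L\|v_L\|_M^2$. ∎

### B. A guarantee for matroid intersections

**Theorem 1.** *Suppose that greedy search on (3) under $P$ matroids takes $T\ge1$ steps. For $0<\eta\le1$ and $L=\lfloor\log_{1+\eta}T\rfloor$,*
$$F(S^\star)\le\Big(\sqrt{(1+\eta)\kappa P}+(\sqrt\kappa-1)\Lambda_L\Big)^2F(S_g). \tag{4}$$

The first term in (4) pays for the optimal actions that greedy search makes infeasible. The second pays for the change in their value caused by earlier choices. As $\kappa\to1$ and then $\eta\to0$, the factor tends to $P$, the classical value for additive objectives [13].

Write $d_t=F(S_t)-F(S_{t-1})$ and $m_t=\min_{s\le t}d_s$. Let $\sigma(t)$ be the earliest step attaining this minimum, and note that $\sigma$ is nondecreasing. For $o\in S^\star$, let $t(o)$ be the last step at which $o$ is a candidate. Feasibility is inherited by subsets, so $o$ is a candidate at every step $1,\dots,t(o)$.

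**Lemma 3.** *Let $\eta\ge0$. For each $o\in S^\star$, choose an integer $t'(o)$ with $t(o)/(1+\eta)\le t'(o)\le t(o)$, and put $X_o=S_{\sigma(t'(o))-1}$. Then $o\notin X_o$, and*
$$\sqrt{F(S^\star)}\le\sqrt{(1+\eta)\kappa P\,F(S_g)}+\Big(\sum_{o\in S^\star}\|(Mv(X_o))_o\|^2\Big)^{1/2}. \tag{5}$$

*Proof.* If $t(o)\le t\le T$, then $o$ lies in the span of $S_t$ in at least one matroid. Each such span has rank $t$, so it contains at most $t$ elements of $S^\star$. Hence at most $Pt$ elements have $t(o)\le t$. This remains true for $t>T$, since every $t(o)\le T$.

It follows that at most $(1+\eta)Pt$ elements have $t'(o)\le t$. With $m_{T+1}=0$, summation by parts gives
$$\sum_om_{t'(o)}\le(1+\eta)P\sum_{t=1}^Tt\,(m_t-m_{t+1})=(1+\eta)P\sum_{t=1}^Tm_t\le(1+\eta)PF(S_g).$$

The action $o$ is a candidate at step $\sigma(t'(o))$. Thus $o\notin X_o$, and Lemma 1 together with the greedy rule gives $\|\gamma_o(X_o)\|^2\le\kappa\,m_{t'(o)}$. Finally, $F(S^\star)\le\sum_o\|c_o\|^2$ and $c_o=\gamma_o(X_o)+(Mv(X_o))_o$. The triangle inequality yields (5). ∎

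*Proof of Theorem 1.* In Lemma 3, take $t'(o)=\lceil(1+\eta)^\ell\rceil$ with $\ell=\lfloor\log_{1+\eta}t(o)\rfloor$. All the sets $X_o$ then belong to the chain
$$X^{(\ell)}=S_{\sigma(\lceil(1+\eta)^\ell\rceil)-1},\qquad\ell=0,\dots,L,$$
which starts at $\emptyset$. Since $o\notin X_o$, we have $v(X_o)_o=0$, and so $(Mv(X_o))_o=(Zv(X_o))_o$. By Lemmas 1 and 2, the last term of (5) is at most $(\sqrt\kappa-1)\Lambda_L\sqrt{F(S_g)}$. ∎

**Remark 2.** The second term comes from recomputing marginal gains. Greedy search with the fixed weights $\|c_e\|^2$, in the spirit of the oblivious algorithm of [4], loses at most a factor $\kappa P$, by [13] and Lemma 1. The next subsection shows that recomputing the gains can be unboundedly worse.

### C. Instances that attain the guarantee

Call an $L\times L$ matrix $U$ *admissible* if it has zero diagonal, $\|U\|\le1$, $U^\top\mathbf 1=0$, and
$$\tau(U):=\frac1L\sum_{j<\ell}U_{\ell j}\ge0 .$$

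**Theorem 2.** *Let $U$ be admissible with $L\ge2$, and let $\mu\ge5L$ be an integer. For all $\kappa>1$ and $P\ge1$, there is an instance of (3), with one coordinate per action and $P$ partition matroids, on which every greedy run takes $\sum_{\ell=1}^L\mu^\ell$ steps and*
$$\frac{F(S^\star)}{F(S_g)}\ge\Big((1-\mu^{-1})\sqrt{\kappa P}+(\sqrt\kappa-1)\,\tau(U)\Big)^2 .$$

The instance has $L$ stages of rapidly increasing size. In each stage, greedy search chooses decoys that block better actions. Earlier decoys have already lowered the apparent value of those actions, through the lower triangle of $U$.

*Proof.* **Construction.** Stage $\ell$ consists of $\mu^\ell$ bundles. Each bundle contains a decoy $g$ and actions $o_1,\dots,o_P$. Matroid $p$ forbids using both $g$ and $o_p$ from the same bundle. Let $D_\ell$ be the decoys of stage $\ell$ and $O_\ell$ its other actions. Their unions $D$ and $O$ are both feasible.

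Let $X\in\mathbb R^{O\times L}$ and $Y\in\mathbb R^{D\times L}$ have as columns the normalized indicators of the sets $O_\ell$ and $D_\ell$. With $s=\sqrt\kappa$, define the symmetric matrix $M$ by
$$
\begin{aligned}
M_{DD}&=sI,\qquad M_{OD}=\sqrt s\,(s-1)\,XUY^\top,\\
M_{OO}&=\kappa(I-XX^\top)+X\big(I+s(s-1)UU^\top\big)X^\top .
\end{aligned}\tag{6}
$$
On the orthogonal complement of the ranges of $X$ and $Y$, its eigenvalues are $\kappa$ and $s$. On those ranges, it acts as
$$I+(s-1)\begin{bmatrix}\sqrt s\,U\\ I\end{bmatrix}\begin{bmatrix}\sqrt s\,U\\ I\end{bmatrix}^{\!\top}.$$
Since $1+(s-1)(s+1)=\kappa$, this gives $I\preceq M\preceq\kappa I$. Finally, set $\beta=(1-\mu^{-1})\sqrt{\kappa P}$ and
$$c_D=\sqrt s\,Y\mathbf 1,\qquad c_O=Xz,\qquad z_\ell=\beta+(s-1)\sum_{i<\ell}U_{\ell i}.$$

**The greedy run.** Suppose that the current set $S$ consists of $D_1,\dots,D_{j-1}$ and a proper subset of $D_j$. Put $\theta_i=|S\cap D_i|/\mu^i$. Since $M_{DD}=sI$, an unused decoy in $D_\ell$ has gain exactly $\mu^{-\ell}$.

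All actions in $O_\ell$ with $\ell<j$ are blocked. For $o\in O_\ell$ with $\ell\ge j$, we use $v(S)_S=c_S/s$ and $U_{\ell\ell}=0$ to obtain
$$\gamma_o(S)=\frac{\beta+(s-1)\sum_{i<\ell}U_{\ell i}(1-\theta_i)}{\sqrt{P\mu^\ell}} .$$
The gain of $o$ is $\gamma_o(S)^2$ divided by the Schur complement
$$\min\{v^\top Mv:\ v_o=1,\ \operatorname{supp}v\subseteq S+o\}.$$
Since $M\succeq\kappa(I-XX^\top)\oplus0$, this minimum is at least $\kappa(1-\mu^{-1})$.

If $\ell=j$, the sum in $\gamma_o(S)$ vanishes, so the gain is at most $(1-\mu^{-1})\mu^{-j}$. If $\ell>j$, the sum has modulus at most $\sqrt L$, so the gain is at most
$$\frac{(\sqrt P+\sqrt L)^2}{P\mu^\ell(1-\mu^{-1})}\le\frac{4L}{(\mu-1)\mu^j}<\mu^{-j}.$$
Hence the unused decoys in $D_j$ are strictly better than every other candidate. By induction, greedy search returns $D$, and $F(D)=L$.

**The competitor.** Let $v$ equal $X\mathbf 1$ on $O$ and vanish on $D$. Then $v^\top Mv=L$, because $U^\top\mathbf 1=0$. Optimizing over multiples of $v$ gives
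$$F(O)\ge\frac{(\mathbf 1^\top z)^2}{L}=L\big(\beta+(s-1)\tau(U)\big)^2 .\qquad∎$$

We use two admissible matrices. The first is a periodic form of the Hilbert matrix, the classical extremal example for triangular truncation [14]. The second is a variant of Petermichl's dyadic shift [15].

**Lemma 4.**

1. *The matrix with zero diagonal and $U_{\ell j}=L^{-1}\cot(\pi(\ell-j)/L)$ is admissible, and $\tau(U)\ge\pi^{-1}\ln L-2$.*
2. *Let $L=4^m$. For each 4-adic interval $K\subseteq\{1,\dots,L\}$ of length at least four, with consecutive quarters $K_1,\dots,K_4$, put*
$$f_K=\frac{\mathbf 1_{K_2}-\mathbf 1_{K_4}}{\sqrt{|K|/2}},\qquad g_K=\frac{\mathbf 1_{K_1}-\mathbf 1_{K_3}}{\sqrt{|K|/2}} .$$
*Then $U=\sum_Kf_Kg_K^\top$ is admissible, and $\tau(U)=m/8$.*

*Proof.* The first matrix is circulant and antisymmetric. For $1\le q<L$, we have the classical identity
$$\sum_{k=1}^{L-1}\cot(\pi k/L)\sin(2\pi kq/L)=L-2q .$$
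Indeed, the left side vanishes at $q=0$, and its successive differences are $L-2,-2,-2,\dots$. So the eigenvalues of $U$ have moduli $|1-2q/L|$, apart from the eigenvalue $0$ on $\mathbf 1$. Pairing $k$ with $L-k$ gives
$$\tau(U)=\frac1{L^2}\sum_{1\le k<L/2}(L-2k)\cot\frac{\pi k}L\ \ge0 .$$
Since $\cot x\ge1/x-1$ on $(0,\pi/2]$, this sum is at least $\pi^{-1}\ln(L/2)-\pi^{-1}-\frac12$.

For the second matrix, $\{f_K\}$ and $\{g_K\}$ are orthonormal families of vectors with zero sum, and $f_K$ and $g_K$ have disjoint supports. This gives the norm, kernel, and diagonal conditions. Also, $\sum_{j<\ell}f_K(\ell)g_K(j)=|K|/8$. Each of the $m$ levels therefore contributes $1/8$ to $\tau(U)$. ∎

## IV. WORST-CASE INPUT SCHEDULING

Theorem 1 applies to the LQG cost through Proposition 1. To transfer Theorem 2, we need a system with a prescribed quadratic objective. The next statement is a form of time-varying realization theory [16].

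**Proposition 2.** *Assign an instant to each action. Let $I\preceq M\preceq\kappa'I$ with $\kappa'<\kappa$, and let $c\in\mathbb R^E$. Suppose that, for every $k$, the submatrix of $M-I$ with rows at instants $\ge k$ and columns at instants $\le k$ has rank at most $n-1$. Then there are regular instances with $n$ states, satisfying (1), whose values $F(S)$ are arbitrarily close to $c_S^\top M_S^{-1}c_S$ for all $S$.*

*Proof.* See the appendix. ∎

We place the actions of Theorem 2 in time stage by stage, with at most two actions per instant. When $P=1$, we give each bundle one instant, so the constraint is simply one input per instant. The comparisons that force greedy search to return $D$ are strict, so they survive a sufficiently close approximation.

**Theorem 3.** *As $T\to\infty$, uniformly in $\kappa>1$ and $P\ge1$,*
$$R(T,\infty,\kappa,P)=(1+o(1))\Big(\sqrt{\kappa P}+\frac{\sqrt\kappa-1}{\pi}\ln\ln T\Big)^2 .$$
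*The same formula holds for the worst case of (3), and hence for forward regression.*

*Proof.* For the upper bound, take $\eta=1/\ln\ln T$ in Theorem 1. Then $L\le2\eta^{-1}\ln T$, so $\Lambda_L\le(1+o(1))\pi^{-1}\ln\ln T$.

For the lower bound, take the largest $L$ with $(5L)^{L+1}\le T$. Then $\ln L=(1-o(1))\ln\ln T$. Apply Theorem 2 with $\mu=5L$, the first matrix of Lemma 4, and a parameter $\kappa'\in(1,\kappa)$. Proposition 2 applies with $n=|E|+1$. Now let $\kappa'\uparrow\kappa$. None of the $o(1)$ terms involves $\kappa$ or $P$. ∎

The dimension of these systems grows with the horizon. We next show that it has to. Write $|G|$ for the entrywise absolute value of $G$. For a vector $\phi\ge0$, define
$$(\mathcal M_H\phi)_e=\max\big\{\,|(H_S^{-1}y_S)_e|:\ S\ni e,\ |y|\le\phi\,\big\},$$
where $|y|\le\phi$ is entrywise. The maximizing schedule may be different for each $e$.

**Proposition 3.** *For a system with $n$ states satisfying (1), the following hold.*

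1. *$\|\,|G|\,\|\le4n(\kappa-1)$.*
2. *There is a finite $K(n,\kappa)$, independent of the horizon, such that $\|\mathcal M_H\phi\|\le K(n,\kappa)\|\phi\|$ for all $\phi\ge0$. If $n(\kappa-1)\le1/8$, one may take $K(n,\kappa)=2$.*

*Proof.* See the appendix. ∎

**Theorem 4.** *For every $n$ and $\kappa$, there is a finite $C(n,\kappa)$ such that, for all $P$,*
$$\sqrt{R(\infty,n,\kappa,P)}\le\sqrt{\kappa P}+C(n,\kappa).$$
*If $n(\kappa-1)\le1/8$, one may take $C(n,\kappa)=9n(\kappa-1)$. Conversely, for $n\ge6$,*
$$\sqrt{R(\infty,n,\kappa,P)}\ge\sqrt{\kappa P}+\frac{(\sqrt\kappa-1)(n-5)}{16}.$$

For $n\ge6$ and $n(\kappa-1)\le1/8$, the excess of $\sqrt R$ over $\sqrt{\kappa P}$ is thus of order exactly $n(\kappa-1)$. Expensive control does favor greedy scheduling, as suggested in [1]. On long horizons, however, the squared gain has to be compared with $1/n$.

*Proof.* For the upper bound, use Lemma 3 with $\eta=0$. Let $v_j(X)$ be the $j$th maximizer in (2), and let $\phi_j$ equal $|c_j|$ on $S_g\cap E_j$ and zero elsewhere. For every $X\subseteq S_g$, we have $|v_j(X)|\le\mathcal M_H\phi_j$.

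Since $o\notin X_o$, the coordinates of $(Mv(X_o))_o$ are the numbers $(Gv_j(X_o))_o$ with $o\in E_j$. By Proposition 3 and Lemma 1,
$$\sum_o\|(Mv(X_o))_o\|^2\le\sum_j\big\|\,|G|\,\mathcal M_H\phi_j\big\|^2\le\big(4n(\kappa-1)K(n,\kappa)\big)^2\kappa\,F(S_g).$$
So $C=4n(\kappa-1)\sqrt\kappa\,K(n,\kappa)$ is valid. When $n(\kappa-1)\le1/8$, we have $\kappa\le9/8$ and $K=2$, which gives $C\le9n(\kappa-1)$.

For the lower bound, use the second matrix of Lemma 4 with $m=\lfloor(n-4)/2\rfloor$, and a parameter $\kappa'\in(1,\kappa)$. Since $UU^\top=\sum_Kf_Kf_K^\top$, the matrix $M-I$ from (6) is the sum of:

- a diagonal matrix;
- one rank-one matrix supported on each stage;
- one matrix of rank at most two supported on the stages in each interval $K$.

Fix an instant $k$ in stage $\ell$, and consider the submatrix in Proposition 2. The diagonal part contributes rank at most two. Among the other terms, only stage $\ell$ and the $m$ intervals containing $\ell$ contribute. The rank is therefore at most $2m+3\le n-1$.

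Apply Theorem 2 and Proposition 2, and let $\mu\to\infty$ and $\kappa'\uparrow\kappa$. The claim follows from $\tau(U)=m/8\ge(n-5)/16$. ∎

We now return to the certificate of [1]. It uses the Riccati matrices $\mathbf P_N=Q_N$ and
$$\mathbf P_k(S)=Q_k+A_k^\top\Big(\mathbf P_{k+1}(S)^{-1}+\sum_{e\in S\cap\mathcal V_k}b_eb_e^\top\Big)^{-1}A_k .$$
Put $\Theta_0=A_0\Sigma_0A_0^\top$ and $\Theta_k=A_kW_{k-1}A_k^\top$ for $k\ge1$. Define $\hat\alpha=\min_k\hat\alpha_k$, where
$$\hat\alpha_k=\frac{\lambda_{\min}\big[\Theta_k^{-1/2}\,\mathbf P_{k+1}(\emptyset)^{-1}\,\Theta_k^{-1/2}\big]}{\lambda_{\max}\big[\Theta_k^{-1/2}\big(\mathbf P_{k+1}(E)^{-1}+\sum_{e\in\mathcal V_k}b_eb_e^\top\big)\Theta_k^{-1/2}\big]} .$$
Corollary 2 of [1] asserts that $F(S_g)\ge\frac{\hat\alpha}{\hat\alpha+P}F(S^\star)$. In fact, no positive function of $\hat\alpha$ and $P$ is a valid guarantee.

**Corollary 1.** *For every $P\ge1$ and $\delta\in(0,1)$, there is a regular instance with $\hat\alpha\ge1-\delta$ and $0<F(S_g)\le\delta F(S^\star)$.*

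*Proof.* Choose $1<\kappa'<\kappa<1/(1-\delta)$. By Theorem 2 and Lemma 4, there is an instance $(M,c)$ with parameter $\kappa'$ and ratio greater than $1/\delta$. Place all its actions at instants $k\ge1$.

Factor $M-I=B^\top B$, and let $b_e$ be column $e$ of $B$ followed by the entry $-\varepsilon c_e$. For $\rho>0$, take a zero-mean initial state and
$$A_k=I,\quad Q_N=I,\quad Q_k=W_k=\rho I\ \ (k<N),\quad\Sigma_0=\operatorname{diag}(0,\dots,0,\varepsilon^{-2})+\rho I .$$
In the limit $\rho\to0$, the objective is (3) with matrix $M+\varepsilon^2cc^\top$ and vector $c$. Choosing first $\varepsilon$ and then $\rho$ small enough preserves the greedy output and a ratio greater than $1/\delta$. It also ensures $I+\sum_eb_eb_e^\top\preceq\kappa I$.

Now replace $Q_1$ by $\lambda\Sigma_0^{-1}$. No action influences $x_1$, so $F$ does not change.

For $k\ge1$, the matrix $\Theta_k=\rho I$ cancels from $\hat\alpha_k$. We have $\mathbf P_{k+1}(\emptyset)\preceq(1+N\rho)I$. Backward induction in the Riccati recursion gives
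$$\mathbf P_{k+1}(E)^{-1}+\sum_{e\in\mathcal V_k}b_eb_e^\top\preceq I+\sum_{e\in E}b_eb_e^\top\preceq\kappa I .$$
Hence $\hat\alpha_k\ge1/(\kappa(1+N\rho))$, which is at least $1-\delta$ for small $\rho$. Finally, $\Sigma_0^{1/2}\mathbf P_1(S)\Sigma_0^{1/2}=\lambda I+O(1)$ as $\lambda\to\infty$, so $\hat\alpha_0\to1$. ∎

## V. EXAMPLES

### A. The guarantee on long schedules

Our lower-bound instances are extremely long, and at practical sizes Theorem 1 gives useful guarantees. Take $P=1$, $T\le10^9$, and $\eta=0.1$. Then $L\le217$ and $\Lambda_L\le3.04$, so (4) yields the following values in every state dimension.

| $\kappa$ | 1.01 | 1.21 | 2 |
|---|---|---|---|
| Guaranteed $F(S_g)/F(S^\star)$ | 0.87 | 0.47 | 0.13 |

For comparison, the standard bound on the submodularity ratio at $\kappa=2$ is $1/2$. By [10, Theorem 1.1], that information alone cannot certify more than $4\times10^{-4}$ at $T=10^9$.

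### B. Two states suffice to violate the bound on $\alpha$

The proof of [1, Proposition 7] applies a lemma about $\operatorname{Tr}(M_\emptyset+\sum_{i\in S}M_i)^{-1}$ that requires $M_\emptyset$ to be fixed. In the application, $M_\emptyset$ is a transformed inverse Riccati matrix, which depends on $S$. A suppressor effect like that of [7, Example 3.2] shows that the statement itself fails.

Take $n=N=2$, $A_k=I$, $Q_0=Q_2=I$, $W_k=\rho I$, and a zero-mean initial state with $\Sigma_0=\operatorname{diag}(1,\rho)$. Let $\mathcal V_0=\emptyset$ and $\mathcal V_1=\{1,2\}$, with $b_1=(0,\varepsilon)^\top$ and $b_2=(\varepsilon,\varepsilon)^\top$. With $Q_1=\lambda\Sigma_0^{-1}$ and $\lambda$ large, we have $\hat\alpha\ge1/(1+3\varepsilon^2)$. Yet, as $\rho\to0$,
$$F(\{1\})\to0,\qquad F(\{1,2\})-F(\{2\})\to\frac{\varepsilon^6}{(1+2\varepsilon^2)(1+3\varepsilon^2+\varepsilon^4)}>0 .$$
The true supermodularity constant therefore tends to zero, while $\hat\alpha$ stays close to one.

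## VI. CONCLUSION

We found the worst-case ratio of greedy LQG scheduling under $P$ matroids, including its leading constant. At fixed gain it grows as $(\ln\ln T)^2$, and it stays bounded when the state dimension is also fixed. These guarantees require no rank or conditioning assumptions on the dynamics or the noise.

Two questions remain. Outside the regime $n(\kappa-1)\le1/8$, our bound on $C(n,\kappa)$ is finite but far from the linear lower bound. In addition, our lower bounds use time-varying data, and we do not know the sharp dependence on $n$ for time-invariant plants.

## APPENDIX

### Proof of Proposition 1

Using the square roots of the covariances, express $x_0$ and the $w_k$ linearly in independent standard Gaussian variables $\omega_1,\omega_2,\dots$ and the constant $\omega_0=1$. Let $E_j$ consist of the actions taken after $\omega_j$ has entered the state. For the variables describing $x_0$, including $\omega_0$, take $E_j=E$.

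Expanding the cost of a causal policy $u$ gives
$$V^\star(\emptyset)-2\sum_jc_j^\top\mathbb E[\omega_ju]+\mathbb E[u^\top Hu].$$
Here $-(c_j)_e$ is the $Q$-weighted inner product of the state responses to $\omega_j$ and to a unit input at $e$.

By causality, $v_j=\mathbb E[\omega_ju]$ is supported on $S\cap E_j$. Bessel's inequality gives $\mathbb E[u^\top Hu]\ge\sum_jv_j^\top Hv_j$, with equality for $u=\sum_j\omega_jv_j$.

When the $v_j$ are the maximizers in (2), each is linear in the response to $\omega_j$. The resulting $u$ then depends only on $x_0$ and past disturbances, which can be recovered from past states and inputs. This proves (2). Continuity follows because $H\succeq I$ and the $c_j$ depend continuously on the data. ∎

### Proof of Proposition 2

Write $M-I$ as the Gram matrix of vectors $h_e$, and let $k(e)$ be the instant of $e$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{h_e:k(e)\ge k\}$, with $\Pi_N=0$. Define $z_0=0$ and
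$$z_{k+1}=\Pi_k\sum_{k(e)\le k}h_eu_e=\Pi_kz_k+\sum_{k(e)=k}h_eu_e .$$
As $u$ varies, $z_{k+1}$ ranges over a subspace whose dimension is the rank in the hypothesis. Embedding these subspaces isometrically in $\mathbb R^{n-1}$ gives a linear system with $n-1$ states.

Charge $\|(\Pi_k-\Pi_{k+1})z_{k+1}\|^2$ at instant $k+1$. This equals $\|(\Pi_k-\Pi_{k+1})\sum_eh_eu_e\|^2$, so the charges sum to $u^\top(M-I)u$.

Add one scalar state that starts at $\omega/\varepsilon$, where $\omega$ is standard Gaussian. Let action $e$ change it by $-\varepsilon c_eu_e$, and charge its square at instant $N$ only. Including the input cost, the total cost is
$$\omega^2/\varepsilon^2-2\omega\,c^\top u+u^\top(M+\varepsilon^2cc^\top)u .$$
Thus $F(S)\to c_S^\top M_S^{-1}c_S$ as $\varepsilon\to0$, and (1) holds strictly at its upper end for small $\varepsilon$. For a fixed such $\varepsilon$, an arbitrarily small perturbation makes the instance regular. Proposition 1 completes the proof. ∎

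### Proof of Proposition 3

Number the actions in order of time. Put $\Phi(k,l)=A_{k-1}\cdots A_l$ and $\mathbf O_k=\sum_{l\ge k}\Phi(l,k)^\top Q_l\Phi(l,k)$. For $f\le e$,
$$G_{ef}=b_e^\top\mathbf O_{k(e)+1}\Phi\big(k(e)+1,k(f)+1\big)b_f .$$
By continuity, we may assume that the $A_k$ are invertible, at the cost of enlarging $\kappa$ arbitrarily little. There are then vectors $p_e,q_f\in\mathbb R^n$ with
$$G_{ef}=p_e^\top q_f\qquad(f\le e). \tag{7}$$

**Statement 1.** We adapt the Hankel nuclear-norm argument of Boyd and Doyle [17] by a change of time. By (7), each corner submatrix of $G$, with rows $e\ge i$ and columns $f\le i$, has nuclear norm at most $n\|G\|$.

Let $\xi$ be a unit vector with positive entries. Partition $[0,1]$ into consecutive intervals $I_e$ of lengths $\xi_e^2$. For $t\in I_i$, let
$$\nu_{ef}(t)=\big|\{h>0:\ t+h\in I_e,\ t-h\in I_f\}\big| .$$
This matrix is supported on the $i$th corner. Its row sums are at most $\xi_e^2$, and its column sums are at most $\xi_f^2$. By Cauchy–Schwarz, the matrix with entries $\operatorname{sign}(G_{ef})\nu_{ef}(t)/(\xi_e\xi_f)$ has operator norm at most one. Duality of the nuclear and operator norms gives
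$$\sum_{f\le e}\frac{|G_{ef}|\,\nu_{ef}(t)}{\xi_e\xi_f}\le n\|G\| .$$
The integral of $\nu_{ef}$ over $[0,1]$ is $\xi_e^2\xi_f^2/2$ for $f<e$, and $\xi_e^4/4$ for $f=e$. Integrating gives $\frac14\xi^\top|G|\xi\le n\|G\|$. Since $|G|$ is symmetric and nonnegative, statement 1 follows.

**Statement 2.** If $n(\kappa-1)\le1/8$, then $\|\,|G|\,\|\le1/2$. The Neumann series gives $\mathcal M_H\phi\le\sum_{i\ge0}|G|^i\phi$, so $K=2$ is valid.

In general, we prove the following claim by induction on $n$.

> For $0<a\le b$, there is a finite $K_n(a,b)$ such that $\|\mathcal M_H\phi\|\le K_n(a,b)\|\phi\|$ whenever $aI\preceq H\preceq bI$ and $H_{ef}=p_e^\top q_f$ for all $f<e$, with $p_e,q_f\in\mathbb R^n$.

The claim with $(a,b)=(1,2\kappa)$ implies statement 2. For $n=0$, the matrix is diagonal and $K_0=1/a$. Let $n\ge1$. The constants $C_i$ below depend only on $n$, $a$, and $b$.

*Step 1: blocks.* Put $\Gamma_t=\sum_{f\le t}q_fq_f^\top$ and $t_0=0$. Let $t_{k+1}$ be the first $t>t_k$ with $\Gamma_t\succeq4\Gamma_{t_k}$, or the last index if there is none. Set $J_k=(t_k,t_{k+1}]$, and let $H_{kl}$ be the submatrix on $J_k\times J_l$.

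For $l<k$, we have $\Gamma_{t_{l+1}}\preceq4^{-(k-l-1)}\Gamma_{t_k}$. The submatrix of $H$ with rows $J_k$ and columns $f\le t_k$ has norm at most $b$. Comparing its row Gram matrix with that of $H_{kl}$ gives
$$\|H_{kl}\|\le2b\,2^{-|k-l|}. \tag{8}$$
By symmetry, (8) holds for all $k\ne l$, and these blocks have rank at most $n$.

*Step 2: a bound on each block, uniform in $S$.* We use the conjugation argument of Combes and Thomas [18]. Let $D_\lambda$ be diagonal and equal to $e^{\lambda k}$ on $J_k$. By (8), there is $\lambda_0(a,b)>0$ such that, for $|\lambda|\le\lambda_0$ and every $S$,
$$\|D_\lambda H_SD_\lambda^{-1}-H_S\|\le\sum_{j\ne0}2b\,2^{-|j|}\,|e^{\lambda j}-1|\le a/2 .$$
Hence $\|D_\lambda H_S^{-1}D_\lambda^{-1}\|\le2/a$. Taking $\lambda=\pm\lambda_0$ shows that block $(k,l)$ of $H_S^{-1}$ has norm at most $(2/a)e^{-\lambda_0|k-l|}$.

Let $|y|\le\phi$, and let $u$ be $H_S^{-1}y_S$ extended by zero. Then
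$$\|u_{J_k}\|\le r_k:=\frac2a\sum_le^{-\lambda_0|k-l|}\|\phi_{J_l}\|,\qquad\|r\|\le C_1\|\phi\|. \tag{9}$$
The vector $r$ does not depend on $S$ or $y$.

*Step 3: removing one mode.* Suppose that $J_k^\circ=J_k\setminus\{t_{k+1}\}$ is nonempty. The stopping rule provides a vector $\theta$ with
$$\theta^\top\Gamma_{t_k}\theta=1,\qquad\theta^\top\Gamma_{t_{k+1}-1}\theta<4 .$$
Put $\psi=\Gamma_{t_k}\theta$, $\beta_f=\theta^\top q_f$, and $\chi_e=p_e^\top\psi$. Then $\sum_{f\in J_k^\circ}\beta_f^2\le3$. For $e\in J_k^\circ$, we have $\chi_e=\sum_{f\le t_k}H_{ef}\beta_f$. Since $\sum_{f\le t_k}\beta_f^2=1$, it follows that $\sum_{e\in J_k^\circ}\chi_e^2\le b^2$.

Cut every $J_k$ into at most $C_2$ consecutive pieces. We require each piece either to be a singleton, or to lie in $J_k^\circ$ and satisfy $\sum\beta_f^2\le a^2/(8b^2)$.

Define a symmetric matrix $H'$ that is block diagonal over these pieces. It has the same diagonal as $H$. For $f<e$ in the same piece, put
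$$H'_{ef}=H_{ef}-\chi_e\beta_f=p_e^\top(I-\psi\theta^\top)q_f .$$
On each piece, $H-H'$ has Frobenius norm at most $a/2$, so the spectrum of $H'$ lies in $[a/2,2b]$. Since $\theta^\top\psi=1$, the matrix $I-\psi\theta^\top$ has rank $n-1$. The induction hypothesis, applied on each piece, shows that $\mathcal M_{H'}$ has bound $K_{n-1}(a/2,2b)$.

*Step 4: restoring the coupling.* Let $\Delta=H-H'$. Then
$$\|\Delta_{kl}\|_{\mathrm F}\le C_3\,2^{-|k-l|}.$$
For $k\ne l$, this follows from (8) and the rank bound. For $k=l$, there are at most $C_2^2$ sub-blocks, each of Frobenius norm at most $\max\{\sqrt n\,b,\ a/2\}$.

By (9),
$$|(\Delta u)_e|\le\phi'_e:=\sum_l\|\Delta_{e,J_l}\|\,r_l .$$
The vector $\phi'$ is independent of $S$ and $y$. Minkowski's inequality gives $\|\phi'_{J_k}\|\le C_3\sum_l2^{-|k-l|}r_l$, and hence $\|\phi'\|\le3C_1C_3\|\phi\|$.

Finally, $H'_Su_S=(y-\Delta u)_S$. Therefore $\mathcal M_H\phi\le\mathcal M_{H'}(\phi+\phi')$ entrywise, and the claim holds with
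$$K_n(a,b)=(1+3C_1C_3)\,K_{n-1}(a/2,2b).\qquad∎$$
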